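# FROZEN SINGULARITIES AND LOWER BOUNDS FOR THE BROKEN SOBOLEV SPACE ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We identify what the broken Sobolev space iteration for total variation minimization computes in $h^{-\kappa}$ steps of size $h^\theta$, $\kappa>\theta$, on quasi-uniform meshes, when it is started from a quasi-interpolant of a bounded $BV$ function. Borderline dimensions excluded, the iterates converge in the mean to the minimizer of a modified functional. In it, the part of the initial derivative of local dimension less than $d-\kappa-\theta$ is frozen. On layered meshes of a cube we also prove worst-case lower bounds for all stable pairs of fixed metrics with an elementwise dual metric. Starting at the data requires order $h^{-1/2}$ steps. Starting at zero, the averaged iterates require order $\varepsilon^{-3/2}$ steps to stay within $\varepsilon\ge h$ of the minimal discrete energy.

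*Mathematics Subject Classification.* 65K15 (49M29, 28A78).
*Key words and phrases.* Total variation, primal-dual method, local dimension, lower complexity bounds.

## 1. Introduction

The performance of primal-dual methods for nonsmooth convex problems depends strongly on the inner products in which their steps are taken, see [CP11, PC11]. For total variation regularization [ROF92] there is no canonical choice, since the energy space is not a Hilbert space. We refer to [Gol11] for the evolution that underlies the method with $L^2$ metrics, and to [HRH14, CT22] for function space aspects of related schemes.

We consider the minimization of

$$I(v)=|Dv|(\Omega)+\frac{\alpha}{2}\|v-g\|^2$$

among $v\in BV(\Omega)\cap L^2(\Omega)$. Here $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded polyhedral Lipschitz domain, $\alpha>0$, $g\in L^2(\Omega)$, and $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Omega)$. The minimizer is denoted by $u$ and its $P1$ finite element approximation by $u_h$. Bartels [Bar16] proposed to equip the primal variable with

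$$(v,w)_{h,s}=(v,w)+\big(h_{\mathcal T}^{(1-s)/s}\nabla v,\nabla w\big),\qquad 0\le s\le1,$$

where $h_{\mathcal T}$ is the local mesh size and the second term is omitted for $s=0$. On quasi-uniform meshes this permits step sizes $\tau\sim h^\theta$ with

$$\theta=\theta(s)=\min\{1,(1-s)/(2s)\}.$$

If the initial error is bounded in $W^{1,1}(\Omega)\cap L^\infty(\Omega)$, his estimate is best for $s=1/2$, and it bounds the mean square error of the first $N$ iterates by $ch^{-1/2}/N$. The influence of rough initial values was studied experimentally in [Bar16, BM16]. Jacobs, Léger, Li, and Osher [JLLO19] used the $H^1$ seminorm and the initial value zero. For bounded data they proved that the averaged iterates reach the energy accuracy $\varepsilon$ in $O(\varepsilon^{-3/2})$ steps, independently of a grid. These results are upper bounds. The lower bounds for such splitting methods in [DY14, LY22] concern specially constructed abstract problems.

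We ask whether $s=1/2$ is a threshold of the iteration or only of its analysis. What does the iteration compute when its metric is too strong, and can some other metric do better?

It turns out that a strong metric makes the iteration solve a different problem. Let the meshes be quasi-uniform, start from a quasi-interpolant of $u^0\in BV(\Omega)\cap L^\infty(\Omega)$, and perform $N\sim h^{-\kappa}$ steps with $\kappa>\theta$. We show that, as $h\to0$, the iterates converge in the mean over $n=1,\dots,N$ to the minimizer of

$$I_\mu(v)=|Dv-\mu|(\Omega)+\frac{\alpha}{2}\|v-g\|^2,$$

where $\mu$ is the part of $Du^0$ of local dimension less than $d-\kappa-\theta$. We assume that $|Du^0|$-almost everywhere the lower and upper local dimensions lie strictly on the same side of this value. Heuristically, $N$ steps can change a gradient by about $N/\tau$, while a singularity of dimension $\gamma$ is represented on the mesh by gradients of size $h^{\gamma-d}$. The singularities of $u^0$ are thus released in the order of decreasing dimension, and jumps come last.

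If the local dimension exists almost everywhere, and $\gamma_0\in[d-1,d]$ is the lower Hausdorff dimension of $|Du^0|$, then the critical number of steps is $h^{-\kappa_*}$ with

$$\kappa_*=\max\{\theta,\ d-\gamma_0-\theta\}.$$

This exponent is smallest for $s=1/(1+d-\gamma_0)$. The value $s=1/2$ therefore reflects that jumps of the *initial value* have codimension one. Jumps of the solution do not enter.

To answer the second question we admit every primal metric and every elementwise dual metric that satisfy the usual stability condition and depend neither on $g$ nor on the iteration index. We work on layered meshes of a cube, which include those used in [Bar16], and with data bounded in $BV(\Omega)\cap L^\infty(\Omega)$. If the iteration is started at $g$, then $ch^{-1/2}$ steps are necessary in the worst case to reach a fixed accuracy in the mean. If it is started at zero, then $c\varepsilon^{-3/2}$ steps are necessary for the averaged iterates to maintain an energy accuracy $\varepsilon\ge h$. Hence the exponents of [Bar16] and [JLLO19] cannot be improved within this class of methods.

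Our starting point is the energy inequality of [CP11]. As in [JLLO19], we test it with functions other than the solution. The new ingredients are comparison functions that retain the steep part of the initial value and, for the lower bounds, a comparison of different data treated with the same metrics.

The article is organized as follows. Section 2 contains the iteration and auxiliary results. The limit of the iterates is identified in Section 3, and the lower bounds are proved in Section 4. Explicit examples are given in Section 5.

## 2. Preliminaries

**2.1. Finite element spaces.** Except in Section 4, $(\mathcal T_h)_{h>0}$ is a quasi-uniform, shape regular family of triangulations of $\Omega$ with mesh size $h\le1$. We write $\mathcal S^1(\mathcal T_h)$ for the continuous piecewise affine functions, $\mathcal I_h$ for the nodal interpolant, and $\mathcal L^0(\mathcal T_h)^d$ for the piecewise constant vector fields. We set

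$$K_h=\{q_h\in\mathcal L^0(\mathcal T_h)^d:|q_h|\le1\}.$$

The function $u_h$ minimizes $I$ in $\mathcal S^1(\mathcal T_h)$. The norms of $L^1(\Omega)$ and $L^\infty(\Omega)$ are denoted by $\|\cdot\|_1$ and $\|\cdot\|_\infty$.

We need a finite element Lipschitz truncation, cf. [DKS13] for this technique.

**Lemma 2.1** (Truncation). *Let $w_h\in\mathcal S^1(\mathcal T_h)$, $\lambda>0$, and $e=\int_{\{|\nabla w_h|>\lambda\}}|\nabla w_h|\,\mathrm dx$. There exists $\widehat w_h\in\mathcal S^1(\mathcal T_h)$ with*

$$\|\nabla\widehat w_h\|_\infty\le c\lambda,\qquad\|\nabla(w_h-\widehat w_h)\|_1\le ce,\qquad\|w_h-\widehat w_h\|^2\le c\|w_h\|_\infty^2\,e/\lambda,$$

*where $c$ depends only on $\Omega$ and the shape regularity.*

*Proof.* By [FJM02, Proposition A.1] with $p=1$, there is a Lipschitz function $w$ with $\|\nabla w\|_\infty\le c\lambda$ and $|\{w\ne w_h\}|\le ce/\lambda$. Cutting off its values at $\pm\|w_h\|_\infty$ preserves both properties. Then $w$ satisfies the three estimates, since $\nabla w=\nabla w_h$ almost everywhere on $\{w=w_h\}$. Let $\widehat w_h$ be the Scott–Zhang interpolant [SZ90] of $w$, defined with averages over elements. This operator is a projection onto $\mathcal S^1(\mathcal T_h)$ that is stable in $L^2$ and in the seminorms of $W^{1,1}$ and $W^{1,\infty}$, so the estimates carry over. □

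**2.2. Initial values and local dimension.** Let $u^0\in BV(\Omega)\cap L^\infty(\Omega)$, and let $m=|Du^0|$, extended by zero outside $\Omega$. We consider discrete initial values $u_h^0\in\mathcal S^1(\mathcal T_h)$ such that, for some $c_0>0$ and all $T\in\mathcal T_h$,

$$u_h^0\to u^0\ \text{ in }L^2(\Omega),\qquad\|u_h^0\|_\infty\le c_0,\qquad\int_T|\nabla u_h^0|\,\mathrm dx\le c_0\,m(\omega_T),\tag{2.1}$$

where $\omega_T=\{x\in\Omega:\operatorname{dist}(x,T)<c_0h\}$. By Poincaré's inequality this holds if the nodal values of $u_h^0$ are averages of $u^0$ over node patches. It also holds for the nodal interpolant of the characteristic function of a ball compactly contained in $\Omega$. Since the sets $\omega_T$ have bounded overlap, (2.1) implies $I(u_h^0)\le c$.

The lower and upper local dimensions of $m$ are

$$\underline\gamma(x)=\liminf_{r\to0}\frac{\log m(B_r(x))}{\log r},\qquad\overline\gamma(x)=\limsup_{r\to0}\frac{\log m(B_r(x))}{\log r}.$$

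By the density and structure theorems for $BV$ functions [AFP00, Chapters 2 and 3], both belong to $[d-1,d]$ for $m$-almost every $x$. They equal $d$ almost everywhere with respect to the absolutely continuous part of $m$, and $d-1$ almost everywhere with respect to its jump part.

Let $\gamma_0$ be the $m$-essential infimum of $\underline\gamma$, with $\gamma_0=d$ if $m=0$. For $m\neq0$ this is the infimum of the Hausdorff dimensions of Borel sets of positive measure, see [Fal97, Chapter 10].

**2.3. The shifted functional.** For a finite $\mathbb R^d$-valued Radon measure $\mu$ on $\Omega$ we extend $I_\mu$ by $+\infty$ to $L^2(\Omega)$. Then $I_\mu$ is the supremum of the functionals

$$\ell_q(w)=-(w,\operatorname{div}q)-\int_\Omega q\cdot\mathrm d\mu+\frac\alpha2\|w-g\|^2$$

over $q\in C_c^\infty(\Omega;\mathbb R^d)$ with $|q|\le1$. It is lower semicontinuous and strongly convex, and hence has a unique minimizer $u_\mu$.

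**Lemma 2.2** (Duality and density). *Let $\varepsilon>0$.*

*(i) There is $q\in C_c^\infty(\Omega;\mathbb R^d)$ with $|q|\le1$ and $\ell_q(w)\ge I_\mu(u_\mu)-\varepsilon$ for all $w\in L^2(\Omega)$.*

*(ii) For $y\in BV(\Omega)\cap L^2(\Omega)$ and $f\in L^1(\Omega;\mathbb R^d)$ there is $\phi\in C^\infty(\overline\Omega)$ with $\|\phi-y\|\le\varepsilon$ and $\|\nabla\phi+f\|_1\le|Dy+f\,\mathrm dx|(\Omega)+\varepsilon$.*

*Proof.* (i) We may assume $\varepsilon<\alpha/2$. The closed unit ball $B\subset L^2(\Omega)$ centered at $u_\mu$ is weakly compact. The minimax theorem [Sio58] therefore provides $q$ with $\min_B\ell_q\ge I_\mu(u_\mu)-\varepsilon$. If this minimum is attained at $w_q$, then

$$\frac\alpha2\|w_q-u_\mu\|^2\le\ell_q(u_\mu)-\ell_q(w_q)\le\varepsilon.$$

Thus $w_q$ lies in the interior of $B$ and is a global minimizer of $\ell_q$.

(ii) Extend $y$ by local reflections to a function in $BV(\mathbb R^d)\cap L^2(\mathbb R^d)$ with $|Dy|(\partial\Omega)=0$, cf. [AFP00, Proposition 3.21], and extend $f$ by zero. For mollifications $\phi_k=\varrho_k*y$ we have $\phi_k\to y$ in $L^2$ and

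$$\nabla\phi_k+f=\varrho_k*(Dy+f\,\mathrm dx)+(f-\varrho_k*f).$$

Hence $\limsup_k\|\nabla\phi_k+f\|_1\le|Dy+f\,\mathrm dx|(\overline\Omega)=|Dy+f\,\mathrm dx|(\Omega)$. □

**2.4. The iteration with general metrics.** We absorb the step sizes into the metrics. Let $a$ be a symmetric, positive semidefinite bilinear form on $\mathcal S^1(\mathcal T_h)$. Let $b(p,q)=(\Sigma^{-1}p,q)$ with an elementwise constant field $\Sigma$ of symmetric positive definite matrices. The pair $(a,b)$ is called *admissible* if the induced seminorms satisfy

$$(q_h,\nabla v_h)\le\|v_h\|_a\|q_h\|_b\qquad\text{for all }v_h\in\mathcal S^1(\mathcal T_h),\ q_h\in\mathcal L^0(\mathcal T_h)^d.\tag{2.2}$$

This is the stability condition of [PC11], with equality permitted.

**Algorithm 1** (Primal-dual iteration). *Given $u_h^0\in\mathcal S^1(\mathcal T_h)$, let $u_h^{-1}=u_h^0$ and $p_h^0=0$. For $n=1,2,\dots$:*

*(1) Set $\widetilde u_h^n=2u_h^{n-1}-u_h^{n-2}$.*

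*(2) Find $p_h^n\in K_h$ with $b(p_h^n-p_h^{n-1},q_h-p_h^n)\ge(\nabla\widetilde u_h^n,q_h-p_h^n)$ for all $q_h\in K_h$.*

*(3) Find $u_h^n\in\mathcal S^1(\mathcal T_h)$ with $a(u_h^n-u_h^{n-1},v_h)+(p_h^n,\nabla v_h)+\alpha(u_h^n-g,v_h)=0$ for all $v_h\in\mathcal S^1(\mathcal T_h)$.*

The averaged iterates are $\overline u_h^N=N^{-1}\sum_{n=1}^Nu_h^n$.

**Remarks 2.1.** *(i) The broken Sobolev space iteration of [Bar16] corresponds to $a=\tau^{-1}(\cdot,\cdot)_{h,s}$ and $\Sigma=\tau\,\mathrm{Id}$. We always take $\tau=c_1h^{\theta(s)}$ with a fixed $c_1>0$ for which (2.2) holds, cf. [Bar16, Lemma 2.4].*

*(ii) The metrics $a=\tau(\nabla\cdot,\nabla\cdot)$ and $\Sigma=\tau\,\mathrm{Id}$ are those of [JLLO19]. For them, Algorithm 1 is the alternating direction method of multipliers with penalty $\tau$ and multipliers $p_h^n+\tau\nabla(u_h^n-u_h^{n-1})$.*

The next lemma is the energy inequality of [CP11] in the form needed below.

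**Lemma 2.3** (Energy estimate). *Let $(a,b)$ be admissible, $v_h\in\mathcal S^1(\mathcal T_h)$, $q_h\in K_h$, and*

$$R^n=\alpha(u_h^n-g,u_h^n-v_h)+(q_h,\nabla u_h^n)-(p_h^n,\nabla v_h).$$

*There are numbers $E^n\ge0$ such that, for $n\ge1$,*

$$E^n+\sum_{k=1}^nR^k\le E^0=\frac12\|u_h^0-v_h\|_a^2+\frac12\|q_h\|_b^2,\tag{2.3}$$

$$\|u_h^n-v_h\|_a^2\le2E^n,\qquad\|p_h^n-q_h\|_b^2\le18\max\{E^{n-1},E^n\}.\tag{2.4}$$

*In particular,*

$$\|u_h^n-u_h^0\|_a^2\le2nI(u_h^0),\qquad\|p_h^n\|_b^2\le18nI(u_h^0).\tag{2.5}$$

*The iterates $\widehat u_h^n$ for another datum $\widehat g$ and the same initial value satisfy*

$$\|u_h^n-\widehat u_h^n\|_a^2\le\frac{n\alpha}2\|g-\widehat g\|^2.\tag{2.6}$$

*Proof.* We omit the index $h$ and set $\delta^n=u^n-u^{n-1}$ and

$$E^n=\frac12\|u^n-v\|_a^2+\frac12\|p^n-q\|_b^2+\frac12\|\delta^n\|_a^2+(\nabla\delta^n,p^n-q).$$

Test Step (3) with $u^n-v$ and Step (2) with $q$. Adding the results and inserting $\widetilde u^n=u^n-\delta^n+\delta^{n-1}$ gives

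$$E^n-E^{n-1}+R^n\le(\nabla\delta^{n-1},p^n-p^{n-1})-\frac12\|\delta^{n-1}\|_a^2-\frac12\|p^n-p^{n-1}\|_b^2.$$

The right-hand side is nonpositive by (2.2), which proves (2.3). Condition (2.2) also gives

$$2E^n\ge\|u^n-v\|_a^2+\big(\|p^n-q\|_b-\|\delta^n\|_a\big)^2.$$

Together with $\|\delta^n\|_a\le\|u^n-v\|_a+\|u^{n-1}-v\|_a$ this proves (2.4).

For $(v,q)=(u^0,0)$ we have $E^0=0$ and $-R^n\le\|\nabla u^0\|_1+\frac\alpha4\|g-u^0\|^2\le I(u^0)$, which yields (2.5).

Finally, let $w^n$ and $r^n$ be the differences of the primal and dual iterates for $g$ and $\widehat g$. They satisfy Step (3) with datum $g-\widehat g$, and the two variational inequalities imply $b(r^n-r^{n-1},r^n)\le(\nabla\widetilde w^n,r^n)$. The above computation with $(v,q)=(0,0)$ thus applies to them and shows

$$\frac12\|w^n\|_a^2\le\alpha\sum_{k=1}^n(g-\widehat g-w^k,w^k)\le\frac{n\alpha}4\|g-\widehat g\|^2.\qquad\square$$

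Since $|p_h^n|\le1$, expanding the first term of $R^n$ shows that

$$R^n\ge\frac\alpha2\|u_h^n-v_h\|^2+(q_h,\nabla u_h^n)+\frac\alpha2\|u_h^n-g\|^2-I(v_h).\tag{2.7}$$

## 3. Limit of the iterates

In this section we let $\Sigma=\tau\,\mathrm{Id}$ and assume, with $c$ independent of $h$, that

$$\tau\|\nabla v_h\|^2\le\|v_h\|_a^2\le c\big(\tau^{-1}\|v_h\|^2+\tau\|\nabla v_h\|^2\big)\qquad\text{for all }v_h\in\mathcal S^1(\mathcal T_h).\tag{3.1}$$

Such pairs are admissible, and both schemes of Remarks 2.1 are included. The step size $\tau$ and the number of steps $N$ depend on $h$ according to

$$\tau=h^{\theta+o(1)},\qquad N=h^{-\kappa+o(1)},\qquad\theta,\kappa\ge0.\tag{3.2}$$

We say that the iterates *converge in the mean* to $w\in L^2(\Omega)$ if

$$\frac1N\sum_{n=1}^N\|u_h^n-w\|^2\to0\qquad\text{as }h\to0.$$

This is the error measure of [Bar16, Proposition 3.1]. It implies that $\overline u_h^N\to w$, and that all but $o(N)$ of the iterates lie in any given $L^2$ neighborhood of $w$.

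**Theorem 3.1** (Frozen singularities). *Assume (2.1), (3.1), and (3.2) with $\kappa>\theta$, and set $\beta=\kappa+\theta$. Suppose that for $m$-almost every $x$,*

$$\overline\gamma(x)<d-\beta\qquad\text{or}\qquad\underline\gamma(x)>d-\beta.\tag{3.3}$$

*Let $\mu$ be the restriction of $Du^0$ to $A=\{x\in\Omega:\overline\gamma(x)<d-\beta\}$. Then for every $g\in L^2(\Omega)$ the iterates of Algorithm 1 converge in the mean to the minimizer $u_\mu$ of $I_\mu$.*

*Proof.* Fix $\varepsilon\in(0,1)$. Constants $c$ are independent of $h$ and $\varepsilon$. Constants $c_\varepsilon$ may depend on $\varepsilon$, and $o(1)$ refers to $h\to0$ with $\varepsilon$ fixed. We note that $N\tau\to\infty$ and $N/\tau=h^{-\beta+o(1)}$.

*Step 1: Splitting of the mesh.* By (3.3), an exhaustion argument, and the inner regularity of $m$, there are $\rho\in(0,\beta)$, $r_0>0$, and compact sets $X\subset A$ and $Y\subset\Omega\setminus A$ such that $m(\Omega\setminus(X\cup Y))\le\varepsilon$ and

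$$m(B_r(x))\ge r^{d-\beta-\rho},\qquad m(B_r(y))\le r^{d-\beta+\rho}\tag{3.4}$$

for $x\in X$, $y\in Y$, and $0<r\le r_0$. Choose $\eta\in C_c^\infty(\Omega)$ with $0\le\eta\le1$, $\eta=1$ near $X$, and $\eta=0$ near $Y$.

Let $F_h$ be the union of the elements $T$ for which $\omega_T$ meets $X$. Let $G_h$ be the union of those for which $\omega_T$ meets $Y$, and $Z_h$ the union of the remaining ones. For small $h$ we have $\eta=1$ on $F_h$, $\eta=0$ on $G_h$, and

$$|F_h|\le ch^{\beta+\rho},\qquad|\nabla u_h^0|\le c_\varepsilon h^{\rho-\beta}\ \text{ on }G_h,\qquad\int_{Z_h}|\nabla u_h^0|\,\mathrm dx\le c\varepsilon.\tag{3.5}$$

Indeed, the $(c_0+1)h$-neighborhood of an element in $F_h$ has $m$-measure at least $h^{d-\beta-\rho}$. These neighborhoods have bounded overlap, so $F_h$ consists of at most $ch^{\beta+\rho-d}$ elements. The second bound follows from (2.1) and (3.4), since $\omega_T$ lies in a ball of radius $ch$ centered in $Y$. The third follows from (2.1), since the sets $\omega_T$ with $T\subset Z_h$ avoid $X\cup Y$.

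With $\chi$ denoting characteristic functions, we deduce

$$\int_\Omega|\eta-\chi_{F_h}||\nabla u_h^0|\,\mathrm dx\le c\varepsilon,\qquad|\eta Du^0-\mu|(\Omega)\le\varepsilon.\tag{3.6}$$

We set $m_h=\int_{F_h}|\nabla u_h^0|\,\mathrm dx$. This number depends on the mesh geometry and need not approximate $|\mu|(\Omega)$, but it will cancel.

*Step 2: The primal comparison function.* We apply Lemma 2.2(ii) with $y=u_\mu-\eta u^0$ and $f=u^0\nabla\eta$, for which $Dy+f\,\mathrm dx=Du_\mu-\eta Du^0$. This gives $\phi\in C^\infty(\overline\Omega)$ with

$$\|\eta u^0+\phi-u_\mu\|\le\varepsilon,\qquad\|u^0\nabla\eta+\nabla\phi\|_1\le|Du_\mu-\mu|(\Omega)+2\varepsilon.$$

Let $y_h=\mathcal I_h(\eta u_h^0+\phi)$. On each element the second derivatives of $\eta u_h^0+\phi$ are bounded by $c_\varepsilon(1+|\nabla u_h^0|)$. Moreover, $h\|\nabla u_h^0\|_\infty\le c$ and $\|\nabla u_h^0\|_1\le c$. Elementwise interpolation estimates thus show that $y_h\to\eta u^0+\phi$ in $L^2(\Omega)$ and

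$$\nabla y_h=\eta\nabla u_h^0+f_h,\qquad\|f_h\|_\infty\le c_\varepsilon,\qquad f_h\to u^0\nabla\eta+\nabla\phi\ \text{ in }L^1.$$

With (3.6) it follows that

$$\|\nabla y_h\|_1\le m_h+|Du_\mu-\mu|(\Omega)+c\varepsilon+o(1).$$

The difference $w_h=y_h-u_h^0$ satisfies $\|w_h\|_\infty\le c_\varepsilon$ and $\nabla w_h=(\eta-1)\nabla u_h^0+f_h$. Let $\lambda=h^{\rho/2-\beta}$, so that $\lambda\to\infty$. For small $h$, the second bound in (3.5) shows that the set $\{|\nabla w_h|>\lambda\}$ is contained in $Z_h$, and on this set $|\nabla w_h|\le2|\nabla u_h^0|$. Lemma 2.1 therefore applies with $e\le c\varepsilon$.

We define $v_h=u_h^0+\widehat w_h$. Then $\|v_h-y_h\|=o(1)$ and $\|\nabla(v_h-y_h)\|_1\le c\varepsilon$, whence

$$\|v_h-u_\mu\|\le\varepsilon+o(1),\qquad I(v_h)\le m_h+I_\mu(u_\mu)+c\varepsilon+o(1).\tag{3.7}$$

We also have $\|\nabla\widehat w_h\|^2\le c\lambda\|\nabla\widehat w_h\|_1\le c_\varepsilon\lambda$. Since $\tau\lambda/N=h^{\rho/2+o(1)}$, the upper bound in (3.1) gives

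$$\frac1N\|v_h-u_h^0\|_a^2\le c_\varepsilon\Big(\frac1{N\tau}+\frac{\tau\lambda}N\Big)=o(1).\tag{3.8}$$

*Step 3: The dual comparison function.* Take $q$ from Lemma 2.2(i). Outside $F_h$ let $q_h$ be the elementwise average of $q$. On $F_h$ let $q_h=\nabla u_h^0/|\nabla u_h^0|$, with the value zero where $\nabla u_h^0=0$. Then $q_h\in K_h$ and

$$(q_h,\nabla u_h^n)=-(u_h^n,\operatorname{div}q)+m_h-\int_{F_h}q\cdot\nabla u_h^0\,\mathrm dx+\int_{F_h}(q_h-q)\cdot\nabla(u_h^n-u_h^0)\,\mathrm dx.$$

We have $(\eta q,\nabla u_h^0)=-(u_h^0,\operatorname{div}(\eta q))\to\int_\Omega\eta q\cdot\mathrm dDu^0$. By (3.6), the first integral over $F_h$ thus differs from $\int_\Omega q\cdot\mathrm d\mu$ by at most $c\varepsilon+o(1)$.

By (2.5), the lower bound in (3.1), and (3.5), the modulus of the second integral is for all $n\le N$ at most

$$2|F_h|^{1/2}\|\nabla(u_h^n-u_h^0)\|\le c\big(h^{\beta+\rho}N/\tau\big)^{1/2}=o(1).$$

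Hence, uniformly in $n\le N$,

$$(q_h,\nabla u_h^n)+\frac\alpha2\|u_h^n-g\|^2\ge m_h+\ell_q(u_h^n)-c\varepsilon-o(1)\ge m_h+I_\mu(u_\mu)-c\varepsilon-o(1).\tag{3.9}$$

*Step 4: Conclusion.* Inserting (3.7) and (3.9) into (2.7) gives

$$R^n\ge\frac\alpha2\|u_h^n-v_h\|^2-c\varepsilon-o(1).$$

By (3.8) and $\|q_h\|_b^2\le|\Omega|/\tau$ we have $E^0/N=o(1)$. Estimate (2.3) and the first bound in (3.7) now yield

$$\limsup_{h\to0}\frac1N\sum_{n=1}^N\|u_h^n-u_\mu\|^2\le c\varepsilon.$$

Since $\varepsilon$ was arbitrary, the theorem follows. □

**Remarks 3.1.** *(i) If $\underline\gamma=\overline\gamma$ holds $m$-almost everywhere, then (3.3) fails for at most countably many $\beta$.*

*(ii) If $Du^0$ has no Cantor part, then (3.3) holds for every positive $\beta\ne1$. In this case $\mu$ is the jump part of $Du^0$ for $\beta<1$, and $\mu=0$ for $\beta>1$.*

*(iii) The proof requires neither a discrete maximum principle nor boundedness of $g$.*

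**Corollary 3.1** (Critical number of steps). *Consider the broken Sobolev space iteration with parameter $s\in[0,1]$, initial values satisfying (2.1), and $N=h^{-\kappa+o(1)}$, $\kappa\ge0$. Let $\theta=\theta(s)$ and $\kappa_*=\max\{\theta,d-\gamma_0-\theta\}$.*

*(i) If $\kappa>\kappa_*$, the iterates converge in the mean to $u$ for every $g\in L^2(\Omega)$.*

*(ii) If $\kappa<\theta$, they converge in the mean to $u^0$ for every $g\in L^2(\Omega)$.*

*(iii) Suppose that $\underline\gamma=\overline\gamma$ holds $m$-almost everywhere. For all but countably many $\kappa<\kappa_*$ there is $g\in L^2(\Omega)$ for which the iterates converge in the mean to a function different from $u$.*

*The exponent $\kappa_*$ attains its minimum $(d-\gamma_0)/2$ exactly at $s=1/(1+d-\gamma_0)$.*

*Proof.* In case (i) we have $d-\beta<\gamma_0$, so Theorem 3.1 applies with $\mu=0$. In case (ii), estimate (2.5) gives $\|u_h^n-u_h^0\|^2\le2N\tau I(u_h^0)\to0$ for $n\le N$. This also proves (iii) for $\kappa<\theta$, by choosing a constant $g\neq u^0$.

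Let $\theta<\kappa<d-\gamma_0-\theta$ be such that (3.3) holds. Then $m(A)>0$ and the limit is $u_\mu$. Suppose that $u_\mu=u$ for every $g\in L^2(\Omega)$. The proper, convex, lower semicontinuous functionals $|Dv-\mu|(\Omega)$ and $|Dv|(\Omega)$ then have the same proximal map, and hence differ by a constant [Mor65]. But their difference equals $m(A)$ at $v=0$ and $-m(A)$ at $v=u^0$, a contradiction.

Finally, $\kappa_*$ is minimal exactly when $2\theta(s)=d-\gamma_0$, that is, when $(1-s)/s=d-\gamma_0$. □

## 4. Lower bounds for arbitrary metrics

We now allow every admissible pair $(a,b)$. The form $a$ may be nonlocal, and $\Sigma$ may be anisotropic and vary arbitrarily between elements.

Let $\Omega=(-1,1)^d$ and $1/h\in\mathbb N$. We assume that $\mathcal T_h$ is *layered*, meaning that every element lies in one of the slabs $\{jh\le x_1\le(j+1)h\}$, $j\in\mathbb Z$. Meshes of halved squares of side length $h$ are of this kind. The data are taken from

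$$\mathcal G=\big\{g\in BV(\Omega)\cap L^\infty(\Omega):\alpha\|g\|_\infty\le4,\ \alpha|Dg|(\Omega)\le3|\Omega|\big\}.$$

In the proofs we assume that $\alpha=1$ and that a slab of width $\ell$ has measure $\ell$. The first is achieved by replacing $(u_h^n,g,a,b)$ with $(\alpha u_h^n,\alpha g,a/\alpha,\alpha b)$. The second is achieved by dividing all integrals and both forms by $2^{d-1}$. These changes preserve Algorithm 1 and (2.2).

For $0\le\xi\le1/2$ we define

$$P_\xi(x)=\min\Big\{\frac{1+x_1}{1+\xi},\frac{1-x_1}{1-\xi}\Big\},\qquad\psi_\xi=-\partial_1P_\xi.$$

The function $\psi_\xi$ is a step at $x_1=\xi$, with $\psi_0=\operatorname{sign}x_1$ and $2\psi_\xi\in\mathcal G$. For $v\in W^{1,1}(\Omega)$ we have

$$(\psi_\xi,v)=\int_\Omega P_\xi\,\partial_1v\,\mathrm dx,\qquad0\le P_\xi\le1-\frac23|x_1-\xi|.\tag{4.1}$$

**Theorem 4.1** (Start at the data). *There is $c_*>0$, depending only on $\alpha$ and $d$, with the following property. For every layered mesh and every admissible pair $(a,b)$ there exists $g\in\mathcal G\cap\mathcal S^1(\mathcal T_h)$ such that the iterates with $u_h^0=g$ satisfy*

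$$\frac1N\sum_{n=1}^N\|u_h^n-u_h\|^2\ge\|\overline u_h^N-u_h\|^2\ge c_*\qquad\text{for }1\le N\le c_*h^{-1/2}.$$

*Proof.* The first inequality holds by convexity. For the second we may assume $h\le1/800$, since otherwise the range of $N$ is empty for small $c_*$. Choose $r\in h\mathbb N$ with $1/1600\le r\le1/800$.

For an interval $J\subset[-r,r]$ with endpoints in $h\mathbb Z$, let $g_J$ be the continuous function of $x_1$ that is affine on $J$, equals $-1$ to the left of $J$, and equals $1$ to its right. Then $g_J\in\mathcal G\cap\mathcal S^1(\mathcal T_h)$ and $\|g_J-\psi_0\|^2\le8r\le1/100$. By (4.1) the discrete minimizer for the datum $\psi_0$ is zero. Since the map $g\mapsto u_h$ is nonexpansive in $L^2(\Omega)$, we obtain for $g=g_J$ that

$$\|g-u_h\|\ge\sqrt2-0.2>1.2.\tag{4.2}$$

We have $I(g)=2$, so (2.5) gives $\|u_h^n-g\|_a^2\le4N$ and $\|p_h^n\|_b^2\le36N$ for $n\le N$. Estimate (2.3) with $v_h=g$ shows for every $q_h\in K_h$ that

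$$\|\overline u_h^N-g\|^2\le\frac{\|q_h\|_b^2}{2N}+\max_{1\le n\le N}\big[(p_h^n,\nabla g)-(q_h,\nabla u_h^n)\big].\tag{4.3}$$

We choose $J$ and $q_h$ according to $\Sigma$. On each element, split the first unit vector orthogonally as $e_1=e^++e^-$, where $e^+$ is its projection onto the eigenspaces of $\Sigma$ with eigenvalues larger than $h^{1/2}$. Let $S_J=\{x\in\Omega:x_1\in J\}$.

Suppose first that the average of $|e^+|$ over $S_{[-r,r]}$ is at most $1/2$. We take $J=[-r,r]$ and $q_h=0$. Since $\nabla g=r^{-1}e_1\chi_{S_J}$,

$$(p_h^n,\nabla g)\le\frac1r\int_{S_J}|e^+|\,\mathrm dx+\frac1r\|p_h^n\|_b\Big(\int_{S_J}\Sigma e^-\cdot e^-\,\mathrm dx\Big)^{1/2}\le1+c\,(Nh^{1/2})^{1/2}.$$

Otherwise there is a grid interval $J\subset[-r,r]$ of length $h$ such that the average of $|e^+|$ over $S_J$ exceeds $1/2$. We take this $J$ and $q_h=\chi_{S_J}e^+/|e^+|$, with the value zero where $e^+=0$. Then $(q_h,\nabla g)\ge1$ and $\|q_h\|_b^2\le h^{1/2}$. Using $\|\nabla g\|_1=2$ and (2.2), we find

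$$(p_h^n,\nabla g)-(q_h,\nabla u_h^n)\le2-1+\|q_h\|_b\|u_h^n-g\|_a\le1+2(Nh^{1/2})^{1/2}.$$

In both cases (4.3) gives $\|\overline u_h^N-g\|\le1.1$ if $Nh^{1/2}$ is below a fixed positive constant. With (4.2) this implies $\|\overline u_h^N-u_h\|\ge0.1$. □

If the iteration is started at zero, there is no initial singularity to freeze. The obstruction is then that one pair of metrics has to resolve a jump at every possible position.

**Theorem 4.2** (Start at zero). *Let the mesh be layered, let $(a,b)$ be admissible, and let $u_h^0=0$, $\varepsilon\ge h$, and $N\ge1$. Suppose that*

$$I(\overline u_h^n)-I(u_h)\le\varepsilon\qquad\text{for all }g\in\mathcal G\text{ and }N\le n\le2N.$$

*Then $N\ge c_*\varepsilon^{-3/2}$, where $c_*>0$ depends only on $\alpha$ and $d$.*

*Proof.* Let $L\ge1$ be a constant to be fixed below. Constants $c$ do not depend on $L$. Since $N\ge1$, it suffices to consider $\varepsilon$ below a threshold depending on $L$. Choose $\ell\in2h\mathbb N$ with $L\varepsilon\le\ell\le(L+2)\varepsilon\le1/2$, and let $M=\lfloor1/(2\ell)\rfloor\ge1/(4\ell)$. The slabs

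$$S_j=\{x\in\Omega:|x_1-j\ell|<\ell/2\},\qquad j=0,\dots,M,$$

are disjoint and, up to null sets, unions of elements.

*Step 1: Data whose jump is preserved.* Let $w_j$ be the average $\overline u_h^N$ obtained for $g=2\psi_\xi$ with $\xi=j\ell$. For this datum (4.1) gives

$$I(v)=\int_\Omega\big(|\nabla v|-P_\xi\partial_1v\big)\,\mathrm dx+\frac12\|v-\psi_\xi\|^2+\frac32\|\psi_\xi\|^2.$$

Replacing the jump of $\psi_\xi$ by an affine transition on $[\xi,\xi+h]$ shows that $I(u_h)\le\frac32\|\psi_\xi\|^2+ch$. Since $h\le\varepsilon$, the hypothesis implies

$$\int_\Omega(1-P_\xi)|\nabla w_j|\,\mathrm dx+\frac12\|w_j-\psi_\xi\|^2\le c\varepsilon.$$

As $1-P_\xi\ge\ell/3$ outside $S_j$, we obtain

$$\int_{\Omega\setminus S_j}|\nabla w_j|\,\mathrm dx\le\frac cL,\qquad\|w_j-\psi_{j\ell}\|^2\le c\varepsilon.\tag{4.4}$$

Moreover, $\|\psi_{j\ell}-\psi_{(j-1)\ell}\|^2\le c\ell$. Averaging (2.5) and (2.6) over $n\le N$ thus yields, for $1\le j\le M$,

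$$\|w_j\|_a^2\le cN,\qquad\|w_j-w_{j-1}\|_a^2\le cN\ell.\tag{4.5}$$

*Step 2: A datum whose jump is removed.* From now on $u_h^n$ and $p_h^n$ denote the iterates for $g=\psi_0/2$. By (4.1) we have $2|(g,v)|\le\|\nabla v\|_1$, and therefore

$$I(v)-I(0)\ge|(g,v)|+\frac12\|v\|^2.$$

Thus $u_h=0$, and for $N\le n\le2N$ the hypothesis gives $|(g,\overline u_h^n)|\le\varepsilon$ and $\|\overline u_h^n\|^2\le2\varepsilon$. For these $n$, estimate (2.3) with $(v_h,q_h)=(0,0)$ shows

$$E^n\le\sum_{k=1}^n(g-u_h^k,u_h^k)\le n(g,\overline u_h^n)\le2N\varepsilon.$$

Set $z=N^{-1}\sum_{n=N+1}^{2N}p_h^n\in K_h$. By (2.4),

$$\|u_h^{2N}-u_h^N\|_a^2\le16N\varepsilon,\qquad\|z\|_b^2\le36N\varepsilon.\tag{4.6}$$

We test Step (3) of the algorithm with $w_j$ and average over $N<n\le2N$. This gives

$$(z,\nabla w_j)=(g,w_j)-(2\overline u_h^{2N}-\overline u_h^N,w_j)-\frac1Na(u_h^{2N}-u_h^N,w_j).$$

Since $(g,\psi_\xi)=1/(1+\xi)\ge2/3$, the bounds (4.4)–(4.6) imply $(z,\nabla w_j)\ge2/3-c\varepsilon^{1/2}$.

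*Step 3: Localization.* Using (4.4) for $w_j$ and $w_{j-1}$, and $S_j\cap S_{j-1}=\emptyset$, we find

$$\big(\chi_{S_j}z,\nabla(w_j-w_{j-1})\big)\ge\frac23-c\varepsilon^{1/2}-\frac cL\ge\frac12$$

once $L$ is fixed sufficiently large and $\varepsilon$ is small. By (2.2) and (4.5) it follows that $1\le cN\ell\,\|\chi_{S_j}z\|_b^2$. We sum over $j=1,\dots,M$. Since $b$ acts elementwise, (4.6) yields

$$\frac1{4\ell}\le M\le cN\ell\,\|z\|_b^2\le cN^2\ell\varepsilon.$$

As $\ell\le(L+2)\varepsilon$, this proves the theorem. □

**Remarks 4.1.** *(i) Suppose that, for $u_h^0=0$, a bound $I(\overline u_h^n)-I(u_h)\le C_h/n$ holds for all $n\ge1$ and $g\in\mathcal G$. Theorem 4.2 with $\varepsilon=h$ and $N=\lceil C_h/h\rceil$ shows that $C_h\ge ch^{-1/2}$ for small $h$. The factor $h^{-1/2}$ is thus unavoidable even for the initial value zero.*

*(ii) On quasi-uniform meshes both exponents are attained, by the arguments of [Bar16, JLLO19]. Let $g,u_h^0\in\mathcal G$ and $h^{1/2}\le\varepsilon\le1$. Reflect $u$ evenly across the faces of $\Omega$, mollify at scale $\varepsilon$, and interpolate. This gives a uniformly bounded $v_h$ with $I(v_h)\le I(u)+c(\varepsilon+h/\varepsilon)$ and $\|\nabla v_h\|^2\le c/\varepsilon$. For the metrics of Section 3, estimates (2.3) and (2.7), with $q_h$ the direction of $\nabla\overline u_h^N$, yield*

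$$I(\overline u_h^N)-I(u_h)\le c\varepsilon+\frac cN\Big(\frac1\tau+\frac\tau\varepsilon+\tau\|\nabla u_h^0\|^2\Big).$$

*Since $\|\nabla u_h^0\|^2\le c/h$, the choice $\tau\sim h^{1/2}$ reaches a fixed accuracy in $O(h^{-1/2})$ steps for small $h$. For $u_h^0=0$, the choice $\tau\sim\varepsilon^{1/2}$ gives the accuracy $c\varepsilon$ for all $N\ge\varepsilon^{-3/2}$.*

*(iii) The lower bounds do not cover metrics that change during the iteration, or outputs other than those specified, such as the last iterate alone.*

## 5. Examples

We illustrate Section 3 for the broken Sobolev space iteration started from the data, so that $u^0=g$ and $u_h^0$ satisfies (2.1). All limits are limits in the mean.

**Example 5.1** (Disk). *Let $\Omega=(-1,1)^2$ and $g=\chi_{B_{1/2}(0)}$. Then $\gamma_0=1$ and $\kappa_*=\max\{\theta,1-\theta\}$. The limit is $u$ for $\kappa>\kappa_*$. It is the unchanged image $g\ne u$ for $\kappa<\kappa_*$, $\kappa\ne\theta$. For $s=0$, $1/2$, $1$ the critical numbers of steps are $h^{-1}$, $h^{-1/2}$, $h^{-1}$.*

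This is the example of [Bar16] without noise. The experiments reported there also favor $s=1/2$. They involve mesh-dependent noise and a residual stopping test, which our results do not cover.

**Example 5.2** (Edge on a regular background). *Let $g=\chi_{B_{1/2}(0)}+g_1$ on the same domain, with $g_1\in W^{1,1}(\Omega)\cap L^\infty(\Omega)$. For $s>1/2$ and $\theta<\kappa<1-\theta$ we have $\mu=D\chi_{B_{1/2}(0)}$. The limit is $\chi_{B_{1/2}(0)}+u_1$, where $u_1$ minimizes $I$ for the datum $g_1$. Throughout this range of iteration numbers the scheme regularizes the background and leaves the disk untouched.*

**Example 5.3** (Cantor function). *Let $\Omega=(0,1)^d$, and let $g$ be the middle-thirds Cantor function of $x_1$. The local dimension of $|Dg|$ equals $d-1+\log2/\log3$ almost everywhere. The best parameter is*

$$s=\frac1{2-\log2/\log3}\approx0.73,\qquad\text{with }\kappa_*\approx0.185,$$

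*compared with $\kappa_*=1/2$ for $s=1/2$ and $\kappa_*\approx0.369$ for $s=1$.*

**Remark 5.1.** *We have not identified the limit for $\kappa=\theta$ or when (3.3) fails. In Example 5.2 the latter happens at $\kappa=1-\theta$, the scale on which the frozen edge is released.*
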